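\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\w}{\mathbf{w}}
\newcommand{\bw}{\bar{\mathbf{w}}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\R}{\mathbb{R}}

\title{A Three-Point Proof for Interactive Greedy Group Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forward-backward greedy methods can estimate a sparse vector with an error
that depends only on the number of weak signals. Qian, Li, Sogawa, Fujimaki,
Yang and Liu established this for group sparsity, a general smooth criterion
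and an interactive forward step, using separate arguments for the size of the
selected model and for its accuracy. We give a short, self-contained proof of
their main theorem. Adding the restricted strong convexity inequality along
the sides of a triangle yields a single bound. Applied to two consecutive
iterates, it controls the model size; applied to the last iterate, it controls
the estimation, criterion and selection errors. The proof also gives smaller
constants, and the required sparsity level is quadratic rather than cubic in
the condition number.
\end{abstract}

\noindent{\small{\bf Key Words:} cyclic monotonicity, forward-backward
selection, group sparsity, restricted strong convexity}

\section{Introduction}\label{sec:intro}

In many high-dimensional problems the features come in known groups, few of
which affect the response. Let the coordinates of $\R^p$ be partitioned into
groups indexed by $G=\{1,\dots,m\}$, and let $Q:\R^p\to\R$ be a differentiable
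criterion, such as a negative log-likelihood. For $S\subseteq G$, write
$\hat\w(S)$ for a minimizer of $Q$ among vectors that vanish outside the
groups in $S$. Suppose that the support of the true coefficient $\w^*$ is the
union of a set $G^*$ of $\bar k$ groups. An analyst who knew these groups would
use the idealized estimator
\[
\bw=\hat\w(G^*).
\]

The interactive greedy algorithm (IGA) of \citet{qian} approximates $\bw$
without knowing $G^*$. It alternately adds and deletes groups, and an operator
may choose any addition whose gain is at least a fraction $\lambda$ of the best
one. Their main theorem (Theorem~4.1 there) says that IGA stops with a small
model, and that its distance from $\bw$ is governed by the number of groups on
which $\bw$ is weak. In this paper we derive all four conclusions of that
theorem from one elementary lemma.

\section{Related Work and Contribution}\label{sec:related}

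Section~\ref{subsec:lit} reviews the existing proofs, and
Section~\ref{subsec:contribution} describes what we change and what we retain.

\subsection{Related Work}\label{subsec:lit}

The forward-backward scheme is due to \citet{zhang}, who proved an error bound
in terms of weak signals for least squares. \citet{jalali} gave a more
accessible analysis for general losses, based on four lemmas. Their stopping
threshold carries an extra factor of the sparsity level, and their result does
not include the weak-signal bound. \citet{liu} obtained that bound for general
smooth convex losses, and \citet{tian} studied row-sparse multi-task learning.
\citet{qian} treated general groups and the discount factor $\lambda$.
Table~\ref{tab} compares the hypotheses of the results closest to ours.

\begin{table}[ht]
\caption{Hypotheses up to absolute constants, in the notation of
Section~\ref{subsec:general}. The first two rows concern singleton groups and
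$\lambda=1$. In the first row, $\nu$ is measured at $\w^*$.}\label{tab}
\centering
\begin{tabular}{lccc}
\toprule
Analysis & Sparsity level $s$ & Threshold $\delta$ & Weak-signal bound\\
\midrule
\citet{jalali} & $\kappa(s)^2\bar k+\kappa(s)^4$ & $s\,\kappa(s)\nu^2/\mu$ & no\\
\citet{liu} & $\kappa^2\kappa(s)\bar k$ & $\kappa\nu^2/\mu$ & yes\\
\citet{qian} & $\kappa(s)^3\bar k/\lambda$ & $\kappa\nu^2/(\lambda\mu)$ & yes\\
This paper & $\kappa^2\bar k/\lambda$ & $\kappa\nu^2/(\lambda\mu)$ & yes\\
\bottomrule
\end{tabular}
\end{table}

The three earlier analyses in the table treat model size and error separately.
In \citet{qian} these are Theorems~A.2 and~A.1, which rest on Lemmas~D.3--D.6.
The size argument is the harder one. It introduces an auxiliary minimizer over
the union of the selected and relevant groups, and proves that a greedy step
makes progress toward it. It then compares distances to this minimizer and
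converts them back to criterion values to reach a contradiction.

\subsection{Our Contribution}\label{subsec:contribution}

It is natural to ask whether two arguments are needed, and whether the cubic
dependence on the condition number is needed. We show that neither is.

\begin{itemize}
\item Lemma~\ref{lem:three} bounds both the size and the error. Its proof adds
three instances of the definition of restricted strong convexity. It involves
only $\bw$ and points visited by the algorithm, so the auxiliary minimizer, the
progress lemma and the comparison of distances all disappear. The number of
weak groups comes directly from the signs of the summands.
\item Smoothness is used in only one group at a time. The resulting theorem has
a weaker hypothesis and smaller constants than the original, and it also bounds
the number of iterations.
\end{itemize}

Several ingredients are borrowed, although we prove each one that we use. The
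one-group estimates \eqref{eq:forward} and \eqref{eq:backward}, the comparison
$Q(\w)\ge Q(\bw)$, and the device of examining the first oversized model all
appear in \citet{qian}, following the earlier work above. Charging each
deletion to an earlier addition is part of the design of \citet{zhang}, and is
spelled out by \citet{js}. Bounding a criterion gap by the gradient on the
missing coordinates is standard for greedy methods \citep[e.g.,][]{elenberg}.
Treating strong and weak coordinates separately is standard for nonconvex
penalties \citep[e.g.,][]{wang}. Adding convexity inequalities around a cycle
is the classical proof that gradients are cyclically monotone \citep{rock}.
Our contribution is the choice of cycle and of the terms kept on each side.

Section~\ref{sec:alg} recalls the algorithms, and Section~\ref{sec:results}
states the results. The complete proof of the main theorem consists of
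Supplement~\ref{supp:main} and Lemma~\ref{lem:three}. Supplement~\ref{supp:other}
contains two further applications, on which that proof does not depend.

\section{The Algorithms}\label{sec:alg}

We write $\w_g$ and $\w_S$ for the subvectors of $\w$ on a group $g$ and on a
set $S$ of groups, and $\nabla_gQ$ for the gradient in group $g$. The norm
$\|\cdot\|$ is Euclidean, and $\|\w\|_{G,\infty}=\max_g\|\w_g\|$. The vector
$\mathbf E_g\boldsymbol\alpha\in\R^p$ equals $\boldsymbol\alpha$ on group $g$
and zero elsewhere. Note that
\begin{equation}\label{eq:stationary}
\nabla_gQ(\hat\w(S))=\mathbf 0\qquad\text{for all }g\in S.
\end{equation}

\subsection{IGA Algorithm}

At the current fit $\w=\hat\w(S)$, the gain of a group and the best available
gain are
\[
D_g(\w)=Q(\w)-\min_{\boldsymbol\alpha}Q(\w+\mathbf E_g\boldsymbol\alpha),
\qquad D(\w)=\max_{g\notin S}D_g(\w),
\]
with $D(\w)=0$ if $S=G$. Algorithm~\ref{alg} is IGA in this notation. The
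counter $k$ always equals $|S|$, and $\delta^{(j)}$ stores the decrease achieved
by the latest forward step that reached size $j$.

\begin{algorithm}[ht]
\caption{IGA \citep{qian}.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\delta>0$, $0<\lambda\le1$
\STATE $k\gets0$, $S\gets\emptyset$, $\w\gets\mathbf 0$
\WHILE{$D(\w)\ge\delta$}
\STATE choose any $g\notin S$ with $D_g(\w)\ge\lambda D(\w)$
\STATE $S\gets S\cup\{g\}$, $k\gets k+1$,
  $\delta^{(k)}\gets Q(\w)-Q(\hat\w(S))$, $\w\gets\hat\w(S)$
\WHILE{some $g\in S$ has $Q(\w-\mathbf E_g\w_g)-Q(\w)<\delta^{(k)}/2$}
\STATE take $g\in S$ minimizing this difference
\STATE $S\gets S\setminus\{g\}$, $k\gets k-1$, $\w\gets\hat\w(S)$
\ENDWHILE
\ENDWHILE
\STATE output $\w^{(k)}=\w$ and $G^{(k)}=S$
\end{algorithmic}
\end{algorithm}

\subsection{Gradient-Based IGA Algorithm}

The variant GIGA of \citet{qian} takes a threshold $\varepsilon>0$ and changes
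two lines. Line~2 tests whether $\|\nabla Q(\w)\|_{G,\infty}\ge\varepsilon$,
and Line~3 allows any $g\notin S$ with
$\|\nabla_gQ(\w)\|\ge\lambda\|\nabla Q(\w)\|_{G,\infty}$.

\section{Theoretical Results}\label{sec:results}

We first state the deterministic results and then specialize to least squares.

\subsection{A General Setting}\label{subsec:general}

Let $\mathcal D$ be the feasible region. As in the analysis of \citet{qian}, it
is understood to contain $\bw$ and the iterates. Let $\varphi_-(t)$ and
$\varphi_+(t)$ be the best constants such that
\begin{equation}\label{eq:curv}
\frac{\varphi_-(t)}2\|\uu\|^2\le
Q(\w+\uu)-Q(\w)-\langle\nabla Q(\w),\uu\rangle
\le\frac{\varphi_+(t)}2\|\uu\|^2
\end{equation}
whenever $\w\in\mathcal D$ and $\uu$ has at most $t$ nonzero groups. Let
$\bar G\subseteq G^*$ be the set of nonzero groups of $\bw$. For a positive
integer $s$, put
\[
\mu=\varphi_-(s),\qquad L=\varphi_+(1),\qquad \kappa=L/\mu,\qquad
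\nu=\|\nabla Q(\bw)\|_{G,\infty}.
\]

\begin{assumption}\label{ass}
We have $\mu>0$, $L<\infty$ and $s\ge K+\bar k+1$, where
$K=(1+4\kappa^2/\lambda)\bar k$.
\end{assumption}

With $\kappa(s)=\varphi_+(s)/\varphi_-(s)$, \citet{qian} require
$\varphi_\pm(s)$ to lie between positive constants and
\begin{equation}\label{eq:old}
s>\bar k+2(\bar k+1)\bigl(\sqrt{\kappa(s)}+1\bigr)^2\kappa(s)^2/\lambda .
\end{equation}
Since $\kappa(s)\ge\kappa\ge1$, the right side is at least
$\bar k+8(\bar k+1)\kappa^2/\lambda\ge K+\bar k+1$. Their hypothesis therefore
implies Assumption~\ref{ass}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\delta>0$ satisfy
$\delta\ge4L\nu^2/(\lambda\mu^2)$. Whatever choices are made in Line~3:
\begin{enumerate}
\item[(i)] IGA stops after at most $2(Q(\mathbf 0)-Q(\bw))/(\lambda\delta)$
forward steps, with $k\le K<s-\bar k$;
\item[(ii)] $\|\w^{(k)}-\bw\|^2\le4L\delta\Delta/\mu^2$;
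\item[(iii)] $0\le Q(\w^{(k)})-Q(\bw)\le L\delta\Delta/\mu$;
\item[(iv)] $|G^{(k)}\setminus\bar G|\le4\kappa^2\Delta/\lambda$ and
$|\bar G\setminus G^{(k)}|\le3\Delta/2$.
\end{enumerate}
Here $\Delta=|\{g\in\bar G\setminus G^{(k)}:\|\bw_g\|<\gamma\}|$ and
$\gamma=\sqrt{8L\delta}/\mu$.
\end{theorem}

To recover the main theorem of \citet{qian}, take their threshold
$\delta=8L\nu^2/(\lambda\mu^2)$. Then $\gamma=8\kappa\nu/(\mu\sqrt\lambda)$, so
\[
\Delta\le\bar\Delta:=\bigl|\{g\in\bar G:\|\bw_g\|<(8\kappa/\mu)\lambda^{-1}\nu\}\bigr|.
\]
Thus IGA stops at some $k<s-\bar k$, and
\begin{gather*}
\|\w^{(k)}-\bw\|^2\le\frac{32\kappa^2}{\mu^2}\,\lambda^{-1}\nu^2\bar\Delta,
\qquad
Q(\w^{(k)})-Q(\bw)\le\frac{8\kappa^2}{\mu}\,\lambda^{-1}\nu^2\bar\Delta,\\
|G^{(k)}\setminus\bar G|+|\bar G\setminus G^{(k)}|\le6\kappa^2\lambda^{-1}\bar\Delta .
\end{gather*}
These are their four claims with the constants made explicit.
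Theorem~\ref{thm:main} also contains their quantitative Theorems~A.1 and~A.2,
over the whole range of $\delta$ allowed there. Their factors $16,2,16,2$ become
$4,1,4,3/2$ in (ii)--(iv), and our cutoff $\gamma$ is smaller by a factor
$\sqrt2$.

The same proof covers the gradient-based variant.

\begin{theorem}\label{thm:giga}
Let Assumption~\ref{ass} hold with $\lambda^2$ in place of $\lambda$, and let
$\varepsilon>0$ satisfy $\varepsilon\ge2\sqrt2L\nu/(\lambda\mu)$. Then GIGA
satisfies the conclusions of Theorem~\ref{thm:main} with $(\lambda,\delta)$
replaced by $(\lambda^2,\varepsilon^2/(2L))$.
\end{theorem}

The threshold and the rates agree with Theorem~4.2 of \citet{qian}. That
companion result is stated under \eqref{eq:old}, which has only the first power
of $\lambda$. An example in Supplement~\ref{supp:other} shows that
\eqref{eq:old} is not sufficient for GIGA when $\lambda$ is small.

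\subsection{Sparse Linear Model}

Let $\y=X\w^*+\boldsymbol\xi$ with $X$ fixed and
$\boldsymbol\xi\sim N(\mathbf 0,I_n)$, and take $Q(\w)=\|\y-X\w\|^2/(2n)$.
Suppose that every group has size $q$, and set $k_*=q\bar k$ and
$r_n=\sqrt{(q+\log m)/n}$. The statistical guarantee of \citet{qian} follows from
Theorem~\ref{thm:main} by the Gaussian tail argument that they use.

\begin{corollary}\label{cor:linear}
Let Assumption~\ref{ass} hold with $L$, $1/\mu$ and $1/\lambda$ bounded as
$n,m\to\infty$, and run IGA with $\delta=8L\nu^2/(\lambda\mu^2)>0$. There is a
constant $C$ such that, with
$\Delta_{\rm IGA}=|\{g\in G^*:\|\w^*_g\|\le Cr_n\}|$,
\[
\|\w^{(k)}-\w^*\|^2=O_p\Bigl(\frac{k_*+\Delta_{\rm IGA}\log m}{n}\Bigr).
\]
If $\Delta_{\rm IGA}=0$, then $P(G^{(k)}=\bar G)\to1$.
\end{corollary}

\section{Conclusion}

The backward step of IGA keeps every selected group large, and the forward step
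bounds the gradient by the gain it records. One cycle through the idealized
estimator turns these two facts into bounds on both model size and error. We
have not determined whether the factor $\kappa^2$ in Assumption~\ref{ass} can be
lowered further for this algorithm.

\appendix
\begin{center}{\Large Supplement}\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{supp:main}

\begin{proof}
Call each evaluation of the test in Line~2 a \emph{checkpoint}. A backward loop
makes at most $k$ deletions, so every forward step is followed by a checkpoint.

\emph{The two steps.}
Let $\vv$ be an iterate. The upper bound in \eqref{eq:curv} with
$\uu=-\mathbf E_g\nabla_gQ(\vv)/L$ gives $D_g(\vv)\ge\|\nabla_gQ(\vv)\|^2/(2L)$.
Also, refitting after adding $g$ gains at least $D_g(\vv)$. Together with
\eqref{eq:stationary}, this gives
\begin{equation}\label{eq:forward}
\|\nabla Q(\vv)\|_{G,\infty}^2\le2LD(\vv),\qquad
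\delta^{(k)}\ge\lambda D(\vv)\ge\lambda\delta,
\end{equation}
where the second statement applies when a forward step from $\vv$ records
$\delta^{(k)}$. In particular, every stored gain is at least $\lambda\delta$.
At a checkpoint no group can be deleted, so \eqref{eq:stationary} and
\eqref{eq:curv} give
$\delta^{(k)}/2\le Q(\w-\mathbf E_g\w_g)-Q(\w)\le L\|\w_g\|^2/2$ for $g\in S$.
Hence
\begin{equation}\label{eq:backward}
\|\w_g\|^2\ge\delta^{(k)}/L\ge\lambda\delta/L\ge(2\nu/\mu)^2
\qquad\text{for all }g\in S,
\end{equation}
which is the condition on $\w$ in Lemma~\ref{lem:three}.

\emph{Model size.}
Suppose that some checkpoint has $k>K$, and let $(\w,S)$ be the first one. The
preceding checkpoint $(\vv,T)$ has $|T|\le K<k$, so the round between them added
one group and deleted none. Thus $T\subset S$ and
$|S\cup\bar G|\le K+1+\bar k\le s$, and $\delta^{(k)}$ was recorded in that
round. By \eqref{eq:forward}, Lemma~\ref{lem:three} applies with
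$a^2=2L\delta^{(k)}/\lambda$, and $N\le\bar k$. At least $k-\bar k$ groups of $S$
lie outside $\bar G$, so \eqref{eq:backward} and the lemma give
\[
(k-\bar k)\frac{\delta^{(k)}}L\le\|\w-\bw\|^2\le
\frac{4L\delta^{(k)}}{\lambda\mu^2}\,\bar k .
\]
Cancelling $\delta^{(k)}$ gives $k\le K$, a contradiction. Therefore $k\le K$ at
every checkpoint. Lemma~\ref{lem:three} with $T=S$ now shows that
$Q(\w)\ge Q(\bw)$ at every checkpoint.

\emph{Termination.}
The quantity $\Phi=Q(\w)+\frac12\sum_{j=1}^k\delta^{(j)}$ starts at
$Q(\mathbf 0)$. A forward step lowers it by half the recorded gain, hence by at
least $\lambda\delta/2$. A deletion removes the term $\delta^{(k)}/2$ and raises
$Q$ by less than that amount, so it also lowers $\Phi$. Since $\Phi\ge Q(\bw)$
at every checkpoint, (i) follows.

\emph{Errors.}
At the last checkpoint $D(\w)<\delta$. By \eqref{eq:forward},
Lemma~\ref{lem:three} applies with $T=S$ and $a^2=2L\delta$. Then
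$2a/\mu=\gamma$ and $N=\Delta$, which gives (ii) and (iii). Each group in
$S\setminus\bar G$ contributes at least $\lambda\delta/L$ to $\|\w-\bw\|^2$, so
by (ii) there are at most $4\kappa^2\Delta/\lambda$ of them. Each group in
$\bar G\setminus S$ not counted by $\Delta$ contributes at least $\gamma^2$.
The bound in (ii) equals $\gamma^2\Delta/2$, so there are at most $\Delta/2$ of
these. This proves (iv).
\end{proof}

\section{Proofs of Theorem~\ref{thm:giga} and Corollary~\ref{cor:linear}}
\label{supp:other}

\begin{proof}[Proof of Theorem~\ref{thm:giga}]
The preceding proof uses Lines~2 and~3 only through \eqref{eq:forward} and the
stopping rule $D(\w)<\delta$. For GIGA, redefine
$D(\w)=\|\nabla Q(\w)\|_{G,\infty}^2/(2L)$ and put $\delta=\varepsilon^2/(2L)$.
The stopping rule is again $D(\w)<\delta$. A forward step from $\vv$ gains at
least $\|\nabla_gQ(\vv)\|^2/(2L)\ge\lambda^2D(\vv)$, so \eqref{eq:forward} holds
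with $\lambda^2$ in place of $\lambda$. Finally, the condition on $\varepsilon$
says that $\delta\ge4L\nu^2/(\lambda^2\mu^2)$.
\end{proof}

\noindent\emph{Why \eqref{eq:old} is not sufficient for GIGA.}
Let $r$ be a large integer, and put $M=r^2$, $\lambda=1/r$ and $s=20r$. Use
singleton groups and $Q(\w)=\|\y-X\w\|^2/2$, where the columns of $X$ are
orthonormal vectors $\e_1,\dots,\e_{M+1}$ and $\x=(\e_1+\dots+\e_M)/r$. Let
$\y=\x+\sigma\e_{M+1}$ with $\sigma>0$, and let $\x$ be the only relevant column.
Then $\bar k=L=1$ and $\nu=\sigma$. The Gram matrix of any $s$ columns has
eigenvalues within $\sqrt s/r$ of $1$. The right side of \eqref{eq:old} is
therefore $(16+o(1))r$, and \eqref{eq:old} holds. Choose $\sigma$ so small that
$\varepsilon=2\sqrt2\,r\sigma/\mu$ is below $1/r$; note that
$\sigma<\varepsilon$.

Once $\e_1,\dots,\e_j$ have been selected, with $0\le j<M$, the partial
derivative for $\e_{j+1}$ has magnitude $1/r$, and none has magnitude above $1$.
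So GIGA continues and may select $\e_{j+1}$. All gains and deletion costs equal
$1/(2M)$, and nothing is deleted. This run stops at $k=r^2>s$, so the conclusion
$k<s-\bar k$ fails.

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Let $\Pi$ be the orthogonal projection onto the span of the columns in $G^*$.
The vector $\nabla_gQ(\bw)=-X_g^T(I-\Pi)\boldsymbol\xi/n$ is centered Gaussian
with covariance at most $(L/n)I$. The vector $(\bw-\w^*)_{G^*}$ is centered
Gaussian with covariance $(X_{G^*}^TX_{G^*})^{-1}\preceq I/(\mu n)$. For
$Z\sim N(\mathbf 0,I_q)$ and $t\ge0$, Gaussian concentration states that
$P(\|Z\|>\sqrt q+t)\le e^{-t^2/2}$. Take $t=2\sqrt{\log m}$ and a union bound
over at most $2m$ vectors. With probability at least $1-2/m$,
\[
\nu\le3\sqrt L\,r_n\qquad\text{and}\qquad
\|\bw-\w^*\|_{G,\infty}\le3r_n/\sqrt\mu .
\]
On this event $\gamma=O(r_n)$, so $\Delta\le\Delta_{\rm IGA}$ for a suitable
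constant $C$. Theorem~\ref{thm:main}(ii) then gives
$\|\w^{(k)}-\bw\|^2=O(r_n^2\Delta_{\rm IGA})$. The rate follows because
$q\Delta_{\rm IGA}\le k_*$ and $\mathrm E\|\bw-\w^*\|^2\le k_*/(\mu n)$. If
$\Delta_{\rm IGA}=0$, then (iv) gives $G^{(k)}=\bar G$ on the same event.
\end{proof}

\section{Lemma and Proof}

The following lemma does not refer to the algorithm. It uses only
\eqref{eq:stationary} and the lower bound in \eqref{eq:curv}.

\begin{lemma}[Three-point inequality]\label{lem:three}
Let $T\subseteq S\subseteq G$ with $|S\cup\bar G|\le s$, and let
$\vv=\hat\w(T)$ and $\w=\hat\w(S)$ lie in $\mathcal D$. Suppose that
$\|\w_g\|\ge2\nu/\mu$ for all $g\in S$. For any
$a\ge\|\nabla Q(\vv)\|_{G,\infty}$, put
$N=|\{g\in\bar G\setminus T:\|\bw_g\|<2a/\mu\}|$. Then
\[
\|\w-\bw\|^2\le\frac{2a^2}{\mu^2}N
\qquad\text{and}\qquad
0\le Q(\w)-Q(\bw)\le\frac{a^2}{2\mu}N .
\]
\end{lemma}

\begin{proof}
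Write $H=G\setminus\bar G$, so that $\bw_H=\mathbf 0$. All three points are
supported on $S\cup\bar G$, so the lower bound in \eqref{eq:curv} applies along
the cycle $\bw\to\w\to\vv\to\bw$. The gradients at $\bw$, $\w$ and $\vv$ vanish
on $\bar G$, $S$ and $T$, respectively. Collecting terms by group gives
\begin{align*}
Q(\w)-Q(\bw)&\ge\frac\mu2\|(\w-\bw)_{\bar G}\|^2
 +\sum_{g\in S\setminus\bar G}\Bigl(\frac\mu2\|\w_g\|^2-\nu\|\w_g\|\Bigr),\\
Q(\vv)-Q(\w)&\ge\frac\mu2\|\vv-\w\|^2,\\
Q(\bw)-Q(\vv)&\ge\frac\mu2\|\vv_H\|^2
 +\sum_{g\in\bar G\setminus T}\Bigl(\frac\mu2\|\bw_g\|^2-a\|\bw_g\|\Bigr).
\end{align*}
Every summand in the first line is nonnegative by hypothesis. Every summand in
the third line is at least $-a^2/(2\mu)$, and only the $N$ summands with
$\|\bw_g\|<2a/\mu$ can be negative. Read in order, the three lines therefore give
\[
Q(\bw)\le Q(\w)\le Q(\vv)\le Q(\bw)+\frac{a^2}{2\mu}N ,
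\]
which proves the second claim. Their left sides add to zero, so
\[
\|(\w-\bw)_{\bar G}\|^2+\|\vv-\w\|^2+\|\vv_H\|^2\le\frac{a^2}{\mu^2}N .
\]
The first claim follows because
$\|(\w-\bw)_H\|^2=\|\w_H\|^2\le2\|\vv-\w\|^2+2\|\vv_H\|^2$.
\end{proof}

\end{document}
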